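# A slab argument for the ergodicity of the Regional Adaptive algorithm with on-line partitioning

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* adaptive sampler; diminishing adaptation; ergodicity; Markov chain Monte Carlo; moving partition

*MSC 2010:* Primary 65C40; secondary 60J22

*Abstract:* The OPRA sampler of Grenon-Godbout and Bédard uses hyperplanes to partition the state space as it runs. Their main theorem asserts that, on a compact space and with a safeguard against nearly equal regional means, OPRA satisfies *Simultaneous Uniform Ergodicity* and *Diminishing Adaptation*, and is therefore ergodic. We give a direct proof of the first condition and of ergodicity in that setting, for every bounded target density and any number of regions. It rests on the fact that points changing region lie in thin slabs. The second condition cannot be proved as printed, since a one-dimensional example violates it. We prove that it holds once the points changing region, whose volume tends to zero in probability, are left out of the supremum.

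*Résumé:* Nous démontrons directement l'ergodicité uniforme simultanée et l'ergodicité de l'algorithme OPRA, muni de sa règle de séparation des moyennes, pour toute densité bornée sur un espace compact. Un contre-exemple montre que la condition d'adaptation dissipante, telle qu'énoncée, peut être en défaut. Elle est vérifiée si l'on exclut les points qui changent de région, dont le volume tend vers zéro en probabilité.

## 1. INTRODUCTION

Markov chain Monte Carlo (MCMC) samplers are sensitive to their proposal distribution, and a proposal that suits one mode of the target may be useless near another. The Regional Adaptive (RAPT) algorithm of Craiu et al. [2009] therefore tunes one proposal for each region of a fixed partition. Grenon-Godbout and Bédard [2021] let the partition adapt as well, by placing a hyperplane between each pair of regional means. They call the resulting sampler OPRA.

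An adaptive sampler is not a Markov chain, so its convergence requires proof. Theorem 1 of Grenon-Godbout and Bédard [2021] states that OPRA satisfies the *Simultaneous Uniform Ergodicity* and *Diminishing Adaptation* conditions of Roberts and Rosenthal [2007], which imply ergodicity. Their argument splits the kernel into $2K$ integrals, where $K$ is the number of regions. It then studies the angle between successive hyperplanes, locates their intersection by Lagrange multipliers, and relies on Craiu et al. [2009] for the remaining estimates.

In this paper, we replace that geometry by one observation. If the coefficients of a hyperplane change by at most $\eta$, then only points in a slab of width $O(\eta)$ can change sides. The slab is determined by the old hyperplane, so the process is unlikely to jump into it. Ergodicity then follows from a telescoping sum, in every dimension and for every $K$ at once. No result on adaptive MCMC is used in this proof.

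One clause of the original theorem has to be corrected. Diminishing Adaptation involves a supremum over all states, including those just crossed by the frontier. At such a state the proposal switches abruptly from one region's mixture to another's, and Section 5 shows that the condition can indeed fail. We prove it with these states excluded. The other two conclusions, Simultaneous Uniform Ergodicity and ergodicity of the sampler, are proved in full. We keep the compact state space and the safeguard of the original theorem, and only ask that the target density be bounded.

## 2. MOVING PARTITIONS IN THE LITERATURE

The closest work is that of Grenon-Godbout and Bédard [2021], and we know of no other proof for OPRA. The idea that the volume between successive hyperplanes should vanish is theirs. Their argument leaves three points unresolved, which explains why our proof is arranged differently.

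1. The first term of their (12) is handled by a lemma for fixed partitions, which does not cover a starting point that changes region.
2. The denominator in their formula for the intersection point $z^*$ is said to be bounded away from zero. It equals $\|a_t\|^2\|a_{t+1}\|^2\sin^2\theta_t$, and so vanishes with the angle $\theta_t$.
3. Their safeguard holds the hyperplanes fixed while two means are close. When the hyperplanes are released they may jump, a case that their recursion (13) omits.

Several of our tools are borrowed. Minorization by the target itself is familiar from the independence sampler (Mengersen and Tweedie [1996]). The comparison with a kernel frozen over a finite window follows Roberts and Rosenthal [2007], and telescoping sums of kernels are standard (Andrieu and Moulines [2006]; Laitinen and Vihola [2024]). Extracting independent draws from a minorization is the splitting technique of Nummelin [1978].

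Absorbing a discontinuity in a set of small measure is not new either. See Bardenet et al. [2015] for a sampler with moving Voronoi cells, and Fort et al. [2016] for stochastic approximation with discontinuous dynamics. Unlike these works, we do not establish or use convergence of the parameters. Chotard [2026] weakens Diminishing Adaptation by taking suprema over compact sets, which makes no difference on a compact state space.

## 3. FRAMEWORK

Let $\mathcal S\subset\mathbb R^d$ be compact and let $\pi$ be a bounded probability density vanishing outside $\mathcal S$. We also write $\pi$ for the corresponding distribution, and set $\|\mu-\nu\|_{TV}=\sup_A|\mu(A)-\nu(A)|$.

### 3.1. Transition kernels

Fix $K\ge2$, $\beta\in(0,1)$ and $\delta>0$. A parameter $\gamma\in\mathcal Y$ consists of

- a $K\times K$ stochastic matrix of weights $(\lambda_{i,j})$;
- covariance matrices $\Sigma_1,\dots,\Sigma_K,\Sigma_S$ with eigenvalues in a fixed interval $[\sigma_-^2,\sigma_+^2]\subset(0,\infty)$;
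- hyperplane coefficients $(a_{i,j},b_{i,j})$, $i<j$, with $\|a_{i,j}\|\ge\delta$.

We write $|\gamma'-\gamma|$ for the Euclidean distance between parameters. The region $\mathcal S_i$ to which a point $x$ belongs is a fixed function of the outcomes of the comparisons $a_{i,j}^Tx\ge b_{i,j}$. For $K=2$, $\mathcal S_1=\{x\in\mathcal S:a_{1,2}^Tx\ge b_{1,2}\}$. For $K>2$, any such classification rule is allowed.

From $x\in\mathcal S_i$, a candidate is drawn from the Gaussian mixture
$$
q_\gamma(x,y)=(1-\beta)\sum_{j=1}^K\lambda_{i,j}\,\mathcal N(y;x,\Sigma_j)+\beta\,\mathcal N(y;x,\Sigma_S).
$$
It is rejected if it falls outside $\mathcal S$, and is otherwise submitted to the Metropolis-Hastings rule. Accepted moves thus have density
$$
g_\gamma(x,y)=\min\Big\{q_\gamma(x,y),\ \frac{\pi(y)}{\pi(x)}\,q_\gamma(y,x)\Big\},\qquad x,y\in\mathcal S,
$$
with $g_\gamma=q_\gamma$ when $\pi(x)=0$. The transition kernel is
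$$
P_\gamma(x,A)=\mathbb 1_A(x)+\int_{\mathcal S}g_\gamma(x,y)\{\mathbb 1_A(y)-\mathbb 1_A(x)\}\,dy. \tag{1}
$$
It leaves $\pi$ invariant because $\pi(x)g_\gamma(x,y)$ is symmetric.

### 3.2. OPRA algorithm

Given the history $\mathcal F_t$, the state $X_{t+1}$ has distribution $P_{\Gamma_t}(X_t,\cdot)$. It is permanently allocated to the region that contains it under $\Gamma_t$. The parameter may be kept at $\Gamma_0\in\mathcal Y$ during a pre-adaptation period of fixed length $t_0$, after which it is updated as follows.

*Covariances.* Let $n_i$, $\bar x_i$ and $V_i$ be the number, mean and sample covariance of the states allocated to Region $i$. As in Haario et al. [2001], $\Sigma_i=s_d(V_i+\epsilon_0I_d)$ with constants $s_d,\epsilon_0>0$. The matrix $\Sigma_S$ is computed in the same way from all states. Initial values are used until these statistics are defined. Let $D$ be the diameter of the convex hull of $\mathcal S$ and the initial means. We take $[\sigma_-^2,\sigma_+^2]$ to contain $s_d\epsilon_0$, $s_d(D^2+\epsilon_0)$ and the initial eigenvalues.

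*Weights.* Let $w_{i,j}$ count the iterations started in Region $i$ whose candidate came from component $j$. Let $T_{i,j}$ be the sum of the squared jumps $\|X_{s+1}-X_s\|^2$ over these iterations. Put $d_{i,j}=T_{i,j}/w_{i,j}$, with $0/0=0$. Then $\lambda_{i,j}=d_{i,j}/\sum_ld_{i,l}$, or $1/K$ if the denominator vanishes.

*Hyperplanes.* If all the means are at least $\delta$ apart, the hyperplanes are *recomputed* as
$$
a_{i,j}=\bar x_i-\bar x_j,\qquad b_{i,j}=a_{i,j}^T\{(1-k_{i,j})\bar x_i+k_{i,j}\bar x_j\}. \tag{2}
$$
The midpoint version takes $k_{i,j}=1/2$. The Mahalanobis version takes $k_{i,j}=\sqrt{z_j}/(\sqrt{z_i}+\sqrt{z_j})$, where $z_l=a_{i,j}^T\Sigma_l^{-1}a_{i,j}$. If two means are closer than $\delta$, all hyperplanes are *held* at their previous values. We call this safeguard the $\delta$-rule.

### 3.3. Sums in a spherical shell

To deal with the $\delta$-rule we use the Berry-Esseen theorem for convex sets (Raič [2019], Theorems 1.1 and 1.2 and Proposition 1.1). Let $W=\sum_k\omega_k$ be a sum of independent centred vectors with $\operatorname{Var}W=I_d$, and let $G$ be standard normal. There is a constant $c_d$ such that, for every measurable convex set $A$ with $h$-neighbourhood $A^h$,
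$$
|\mathbb P(W\in A)-\mathbb P(G\in A)|\le c_d\sum_k\mathbb E\|\omega_k\|^3,\qquad \mathbb P(G\in A^h\setminus A)\le c_dh .
$$
Consequently, if $\xi_1,\dots,\xi_n$ are i.i.d. on $\mathcal S$ with density at most $B$, then
$$
\mathbb P\big(r\le\|v+\xi_1+\dots+\xi_n\|\le r+D\big)\le C_B/\sqrt n\qquad\text{for all }v\in\mathbb R^d,\ r>0, \tag{3}
$$
where $C_B$ depends only on $B$, $D$ and $d$. Indeed, each one-dimensional projection of $\xi_1$ has density at most $BD^{d-1}$, and hence variance at least some $c=c(B,D,d)>0$. Standardizing the sum turns the two balls into nested convex sets, the larger within $D/\sqrt{cn}$ of the smaller. It also gives $\sum_k\mathbb E\|\omega_k\|^3\le D^3c^{-3/2}/\sqrt n$.

## 4. ERGODICITY

The two conditions asserted by Grenon-Godbout and Bédard [2021], numbered (8) and (9) there, are the following.

1. *Simultaneous Uniform Ergodicity*:
$$\sup_{x\in\mathcal S,\,\gamma\in\mathcal Y}\|P_\gamma^n(x,\cdot)-\pi\|_{TV}\to0\quad\text{as }n\to\infty. \tag{SUE}$$
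2. *Diminishing Adaptation*:
$$\sup_{x\in\mathcal S}\|P_{\Gamma_{t+1}}(x,\cdot)-P_{\Gamma_t}(x,\cdot)\|_{TV}\to0\quad\text{in probability.} \tag{DA}$$

They assume $\pi$ continuous and positive on the compact set $\mathcal S$, which is a special case of our setting. Let $E_t$ be the set of points of $\mathcal S$ whose region under $\Gamma_{t+1}$ differs from their region under $\Gamma_t$.

**Theorem 1.** *Let $\mathcal S\subset\mathbb R^d$ be compact and let $\pi$ be a bounded density on $\mathcal S$. For either version of OPRA with the $\delta$-rule, any $K\ge2$ and any initial values, the following hold.*

*(a) There is $\rho<1$ such that $\|P_\gamma^n(x,\cdot)-\pi\|_{TV}\le\rho^n$ for all $n$, $x\in\mathcal S$ and $\gamma\in\mathcal Y$. In particular, (SUE) holds.*

*(b) Both $\operatorname{vol}(E_t)$ and $\sup_{x\in\mathcal S\setminus E_t}\|P_{\Gamma_{t+1}}(x,\cdot)-P_{\Gamma_t}(x,\cdot)\|_{TV}$ tend to $0$ in probability.*

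*(c) The sampler is ergodic: $\|\mathcal L(X_t)-\pi\|_{TV}\to0$.*

*Proof.* Below, $C$ denotes constants depending only on the fixed data of Section 3. Steps 1 to 4 form the main argument. Step 5 proves a claim about the $\delta$-rule that is made in Step 3.

*Step 1: Minorization.* By compactness, there are constants with $0<q_-\le q_\gamma(x,y)\le q_+$ for all $x,y\in\mathcal S$ and $\gamma\in\mathcal Y$. Put $\epsilon=\min\{1/2,\,q_-/\sup\pi\}$ and $\rho=1-\epsilon$. Then $g_\gamma(x,y)\ge\epsilon\pi(y)$, so
$$
P_\gamma=\epsilon\pi+\rho R_\gamma,\qquad P_\gamma^n=(1-\rho^n)\pi+\rho^nR_\gamma^n, \tag{4}
$$
where $R_\gamma$ is a Markov kernel leaving $\pi$ invariant. This proves (a).

*Step 2: Slabs.* For $\gamma\in\mathcal Y$ and $\eta>0$, define
$$
H(\gamma,\eta)=\{x\in\mathcal S:\ |a_{i,j}^Tx-b_{i,j}|\le(1+\|x\|)\eta\ \text{ for some }i<j\}.
$$
Since $\|a_{i,j}\|\ge\delta$ and $\mathcal S$ is bounded, $\operatorname{vol}H(\gamma,\eta)\le C\eta$. Suppose that $|\gamma'-\gamma|\le\eta$. Passing from $\gamma$ to $\gamma'$ changes $a_{i,j}^Tx-b_{i,j}$ by at most $(1+\|x\|)\eta$, so every point outside $H(\gamma,\eta)$ keeps its region.

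The Gaussian mixtures are uniformly Lipschitz in their weights and covariances, and are at least $q_-$. If $x$ and $y$ both keep their regions, then $q_{\gamma'}/q_\gamma$ is therefore within $C\eta$ of $1$ at $(x,y)$ and at $(y,x)$. Taking the minimum that defines $g$ gives $|g_{\gamma'}(x,y)-g_\gamma(x,y)|\le C\eta\,q_+$. For $y\in H(\gamma,\eta)$ we use the trivial bound $q_+$ instead. By (1),
$$
\|P_{\gamma'}(x,\cdot)-P_\gamma(x,\cdot)\|_{TV}\le\int_{\mathcal S}|g_{\gamma'}-g_\gamma|(x,y)\,dy\le C\eta\qquad\text{if $x$ keeps its region.} \tag{5}
$$

*Step 3: Increments of the parameter.* We show that
$$
|\Gamma_{t+1}-\Gamma_t|\to0\quad\text{in probability.} \tag{6}
$$
Together with Step 2, this gives (b).

A mean or covariance changes only when its sample size increases, and it changes by $O(1/n)$ when that size reaches $n$. Each size is reached at most once, so these increments tend to $0$ along every path.

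The sequences $T_{i,j}$ and $w_{i,j}$ are nonnegative and nondecreasing, with bounded increments. Unless such a sequence is identically zero, it has a positive or infinite limit, and in both cases the ratio of consecutive terms tends to $1$. Thus either $d_{i,j}\equiv0$ or $d_{i,j}(t+1)/d_{i,j}(t)\to1$. The increments of the weights therefore also tend to $0$ along every path.

For the hyperplanes, fix $L\ge2$. Let $J_{t,L}$ be the event that they are held at times $t+1,\dots,t+L-1$ and recomputed at time $t+L$. Outside $J_{t,L}$, either they do not move at time $t+L$, or their old and new values were both computed from (2) during the last $L$ iterations. The map (2) is uniformly continuous on the compact set of admissible covariances and $\delta$-separated means. Hence, for every $\eta>0$,
$$
\limsup_{t\to\infty}\mathbb P(|\Gamma_{t+L}-\Gamma_{t+L-1}|>\eta)\le\limsup_{t\to\infty}\mathbb P(J_{t,L}).
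$$
The left side does not depend on $L$, so (6) follows from the claim
$$
\lim_{L\to\infty}\limsup_{t\to\infty}\mathbb P(J_{t,L})=0. \tag{7}
$$

*Step 4: Ergodicity.* Fix $L$, $\eta>0$ and a Borel set $A$, and put $f_n=P_{\Gamma_t}^n\mathbb 1_A$. This function is known at time $t$. By (4), it has oscillation at most $\rho^n$ and lies within $\rho^n$ of $\pi(A)$. Telescoping gives
$$
\mathbb P(X_{t+L}\in A)-\mathbb Ef_L(X_t)=\sum_{k=0}^{L-1}\mathbb E\big[(P_{\Gamma_{t+k}}-P_{\Gamma_t})f_{L-k-1}(X_{t+k})\big].
$$
Let $H=H(\Gamma_t,\eta)$, which is also known at time $t$. By (5), the $k$-th term is at most
$$
\rho^{L-k-1}\big\{C\eta+\mathbb P(|\Gamma_{t+k}-\Gamma_t|>\eta)+\mathbb P(X_{t+k}\in H)\big\}
$$
in absolute value. For $X_{t+k}$ to lie in $H$, either all $k$ candidates after time $t$ are rejected, or one of them falls in $H$. Each rejection has conditional probability at most $\rho$, so
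$$
\mathbb P(X_{t+k}\in H\mid\mathcal F_t)\le\rho^k+kq_+\operatorname{vol}H\le\rho^k+Ck\eta .
$$
These bounds are uniform in $A$. Letting $t\to\infty$, using (6), and then letting $\eta\to0$, we obtain
$$
\limsup_{t\to\infty}\|\mathcal L(X_t)-\pi\|_{TV}\le\rho^L+L\rho^{L-1}.
$$
As $L$ is arbitrary, (c) follows.

*Step 5: Proof of (7).* We use only Steps 1 and 2 and the pathwise statements of Step 3. Let $\mathcal S_1,\dots,\mathcal S_K$ be the regions at time $t$. On $J_{t,L}$, the states $X_{t+1},\dots,X_{t+L}$ are allocated according to these regions. The last state, say $X_{t+L}\in\mathcal S_i$, moves only the mean $\bar x_i$, and by at most $D/n_i$. This move ends the hold, so for some $j\ne i$ the statistics at time $t+L$ satisfy
$$
X_{t+L}\in\mathcal S_i,\qquad n_i\delta\le n_i\|\bar x_i-\bar x_j\|\le n_i\delta+D. \tag{8}
$$

Given $\mathcal F_t$, let $Z_0=X_t,Z_1,\dots,Z_L$ be a Markov chain with kernel $P_{\Gamma_t}$, coupled maximally with $X_t,\dots,X_{t+L}$ at each step. While the hyperplanes are held, no point changes region. By (5), the conditional probability of a first disagreement at step $k+1$ is then at most $C|\Gamma_{t+k}-\Gamma_t|$. During a hold this distance involves only weights and covariances, so it tends to $0$ along every path. By bounded convergence, the probability that $J_{t,L}$ occurs and the two paths differ tends to $0$. It thus suffices to bound the probability of (8) given $\mathcal F_t$, with $Z_1,\dots,Z_L$ as the new states and the regions fixed.

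Fix $i\ne j$ and $\theta\in(0,1)$. If $\pi(\mathcal S_i)<\theta$, this probability is at most $\theta+\rho^L$ by (a).

Suppose now that $\pi(\mathcal S_i)\ge\theta$. Following (4), generate each $Z_k$ as a fresh draw from $\pi$ with probability $\epsilon$, and from $R_{\Gamma_t}(Z_{k-1},\cdot)$ otherwise. Call an odd index $k<L$ *free* if $Z_k$ and $Z_{k+1}$ are both fresh and $Z_k\in\mathcal S_i$. The number $N$ of free indices stochastically dominates $N_L\sim\text{Binomial}(\lfloor L/2\rfloor,\epsilon^2\theta)$.

Condition on the set of free indices and on all the other states. A free state has no influence on its successor, so the free states $\xi_1,\dots,\xi_N$ are i.i.d. with distribution $\pi(\cdot\mid\mathcal S_i)$, whose density is at most $B=\sup\pi/\theta$. Moreover, $n_i$ and $\bar x_j$ are now fixed, and
$$
n_i(\bar x_i-\bar x_j)=v+\xi_1+\dots+\xi_N
$$
for a fixed vector $v$. By (3), the conditional probability of (8) is at most $\min\{1,C_BN^{-1/2}\}$. Summing over $i$ and $j$ yields
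$$
\limsup_{t\to\infty}\mathbb P(J_{t,L})\le K^2\big(\theta+\rho^L+\mathbb E\min\{1,C_BN_L^{-1/2}\}\big).
$$
Letting $L\to\infty$ and then $\theta\to0$ proves (7). ■

**Remark 1.** *If the hyperplanes are almost surely held only finitely often, then (7) is immediate and Steps 1 to 4 are a complete proof. Step 5 and Section 3.3 serve only for the case omitted in the original argument (point 3 of Section 2).*

## 5. EXAMPLE: FAILURE OF DIMINISHING ADAPTATION

We now show that $E_t$ cannot be put back into the supremum in Theorem 1(b). This section is not needed for Theorem 1. It uses the weak law of large numbers of Roberts and Rosenthal [2007]: under (SUE) and (DA), $t^{-1}\sum_{s\le t}f(X_s)\to\int f\,d\pi$ in probability for every bounded measurable $f$.

**Proposition 1.** *Let $\mathcal S=[0,1]$, $K=2$, $\delta\le1/2$ and $t_0\ge4$. Start from $X_0=1/2$, $\bar x_1=1/4$, $\bar x_2=3/4$, $\mathcal S_1=[0,1/2]$ and equal weights. For either version of OPRA, there is a continuous, strictly positive density $\pi$ on $\mathcal S$ for which (DA) fails.*

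*Proof.* The frontier is a point $c_t$. By induction, $\mathcal S_1=[0,c_t]$ and $\bar x_1(t)\le c_t\le\bar x_2(t)$ at all times. The coefficient in (2) is $1/2$ or $\sqrt{\Sigma_1}/(\sqrt{\Sigma_1}+\sqrt{\Sigma_2})$, so it lies in $[\kappa,1-\kappa]$ with $\kappa=\sigma_-/(\sigma_-+\sigma_+)$. Put $h=\kappa\delta/2\le1/8$. The $\delta$-rule then keeps $c_t$ in $[2h,1-2h]$. The intervals $I_1=[0,h]$ and $I_2=[1-h,1]$ thus always belong to Regions 1 and 2, respectively.

Let $\pi_0$ be a continuous density giving mass $1/2$ to each of $I_1$ and $I_2$, with different conditional variances on them. Set $\pi=\eta+(1-\eta)\pi_0$, where $0<\eta\le q_-/q_+$; note that $h$, $q_-$ and $q_+$ do not depend on $\pi$. Suppose that (DA) holds.

Region $i$ receives all the states in $I_i$ and some of those in $(h,1-h)$, a set of mass at most $\eta$. By the weak law, with probability tending to $1$, $\bar x_i(t)$ and $V_i(t)$ are within $O(\eta)$ of the conditional mean and variance of $\pi_0$ on $I_i$. We may therefore fix $\eta$ and $\Delta>0$ so that the events
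$$
\Omega_t=\{\bar x_2(t)-\bar x_1(t)>1/2,\ \ |\Sigma_1(t)-\Sigma_2(t)|\ge\Delta\}
$$
have probability tending to $1$. On $\Omega_t$, the frontier is recomputed at time $t$.

Let $F$ be the event that $d_{1,2}=d_{2,1}=0$ and $d_{1,1},d_{2,2}>0$ at the end of pre-adaptation. It has positive probability: in each region, a candidate from the other region's component may fall outside $\mathcal S$, and one from its own component may be accepted. On $F$ we have $\lambda_{1,2}=\lambda_{2,1}=0$ forever, since a component of weight zero is never tried again.

We next check that the frontier keeps moving. On $\Omega_t\cap\Omega_{t+1}$, suppose that $X_{t+1}=y\in I_1$. In the Mahalanobis version, $c_{t+1}=c_t$ forces
$$
\{c_t-\bar x_1(t+1)\}^2\,\Sigma_2(t)=\{\bar x_2(t)-c_t\}^2\,\Sigma_1(t+1).
$$
As a function of $y\in\mathbb R$, the left side is a quadratic with exactly one real zero. The right side is a polynomial of degree at most $2$ that vanishes everywhere or nowhere. There are thus at most two solutions, both determined by $\mathcal F_t$. In the midpoint version there is at most one. By (4),
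$$
\liminf_{t\to\infty}\mathbb P\big(F\cap\Omega_t\cap\Omega_{t+1}\cap\{c_{t+1}\ne c_t\}\big)\ge\epsilon\,\pi(I_1)\,\mathbb P(F)>0 .
$$

On this event, take $x$ strictly between $c_t$ and $c_{t+1}$. The regional part of its proposal switches from one component to the other. Let $U=\{y:\pi_0(y)\ge1\}$, a set of positive length that does not contain $x$. For $y\in U$ we have $\pi(y)/\pi(x)\ge1/\eta\ge q_+/q_-$, so $g_\gamma(x,y)=q_\gamma(x,y)$ for every $\gamma$. Since the increments of the covariances tend to $0$,
$$
\|P_{\Gamma_{t+1}}(x,\cdot)-P_{\Gamma_t}(x,\cdot)\|_{TV}\ge\frac{1-\beta}{2}\int_U\big|\mathcal N(y;x,\Sigma_1(t))-\mathcal N(y;x,\Sigma_2(t))\big|\,dy-o(1).
$$
Two normal densities with different variances agree at no more than two points. The integral is therefore positive and continuous on the compact set where $x\in[0,1]$, $\Sigma_1,\Sigma_2\in[\sigma_-^2,\sigma_+^2]$ and $|\Sigma_1-\Sigma_2|\ge\Delta$. Hence it is bounded away from $0$, which contradicts (DA). ■

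## 6. DISCUSSION

OPRA with the $\delta$-rule is ergodic for every bounded density on a compact space, so the practical conclusion of Grenon-Godbout and Bédard [2021] stands. The reason differs from the one they give. A moving frontier can change the kernel by a fixed amount at the points it crosses, but these points lie in slabs that the process rarely visits.

The proof requires neither convergence of the partition nor a lower bound on how often each region is visited. It does use compactness throughout, and it concerns a single chain. Unbounded spaces and inter-chain adaptation are not treated here.
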